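# Target-Agnostic Sparse Features for Linear Regression: The Price Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ PCA regression and its sparse versions build their features from the data matrix $X\in\mathbb R^{n\times d}$ alone. Best-subset selection chooses $r$ features after seeing the target. We determine how much seeing the target can be worth. For every $X$, one fixed set of $O(\varepsilon^{-2}r^2\log(ed/r))$ features achieves, up to a factor $1+\varepsilon$, the error of the best $r$ features chosen separately for each target. This holds in the worst case over any ellipsoid of targets, which covers comparison with PCA regression, and on average over any centered Gaussian law. No assumption on the spectrum or coherence of $X$ is needed. We then prove that the exponent $2$ is optimal. There are matrices of size polynomial in $r$ on which $r$ features match PCA regression almost exactly for every target, while every fixed set of $r^{2-\varepsilon}$ features misses almost all of the principal subspace.

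## 1 Introduction

In least-squares regression we are given a data matrix $X\in\mathbb R^{n\times d}$, whose columns are the features, and a target $\mathbf y\in\mathbb R^n$. We seek weights $\mathbf w$ that make $\|X\mathbf w-\mathbf y\|_2$ small. Top-$k$ PCA regression regularizes this problem by regressing onto $k$ eigenfeatures, each of which involves all the columns of $X$.

Boutsidis, Drineas and Magdon-Ismail [7] showed that $r>k$ columns suffice to match PCA regression, up to an additive error controlled by the spectrum of $X$. Their algorithms are *target-agnostic*: the columns are chosen without looking at $\mathbf y$, so they can be measured once and reused for any later task. That paper ends by asking whether choices that depend on the target could do considerably better. We answer this question by comparing the two kinds of selection on the same, arbitrary, matrix.

**Basic notation.** The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $A^+$ is its pseudo-inverse. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $S\subseteq[d]$, $P_S$ projects onto the span of the columns of $X$ indexed by $S$. The top $k$ left singular vectors of $X$ form $U_k$, so PCA regression has error $\|\mathbf y-U_kU_k^{\mathsf T}\mathbf y\|_2$. Throughout, $1\le r\le d$ and
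$$H=7r\ln(ed/r).$$

**Target-aware selection.** A *selector* is a rule, possibly randomized, that maps $\mathbf y$ to a set $T(\mathbf y)$ of at most $r$ columns. Forward selection is an example. No selector has smaller error than best-subset selection,
$$\operatorname{opt}_r(\mathbf y)=\min_{|T|\le r}\|\mathbf y-P_T\mathbf y\|_2 .$$

**Problem formulation.** Given $X$, $r$ and a class of targets, how many fixed columns are needed to compete with $\operatorname{opt}_r$? The class must be restricted. If $X=I_n$ and $\mathbf y$ is an unknown coordinate vector, one target-aware column does the work of $n$ fixed ones.

We consider the two classes associated with quadratic regularization. The first is an ellipsoid $\{B\mathbf u:\|\mathbf u\|_2\le1\}$, where $B=U_k$ corresponds to PCA regression. The second is a Gaussian law $N(0,\Sigma)$, where $\Sigma=XX^{\mathsf T}+\sigma^2I_n$ is the Bayesian model behind ridge regression.

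## 2 Our contributions

Call a vector an *$r$-sparse feature* if it is a linear combination of at most $r$ columns of $X$.

**Theorem 1** (Deterministic Selection). *Let $X\in\mathbb R^{n\times d}$, $B\in\mathbb R^{n\times k}$ and $\varepsilon\in(0,1]$, and put $\alpha=\max_{\|\mathbf u\|_2\le1}\operatorname{opt}_r(B\mathbf u)$. There is a matrix $\hat F$ consisting of at most $76\min(k,H)/\varepsilon^2$ features, each $r$-sparse, such that*
$$\max_{\|\mathbf u\|_2\le1}\|B\mathbf u-\hat F\hat F^+B\mathbf u\|_2\le(1+\varepsilon)\alpha .$$
*In particular, $\hat F$ uses $O(\varepsilon^{-2}r^2\log(ed/r))$ columns of $X$.*

Take $B=U_k$. By the triangle inequality, $\alpha$ is then the smallest number for which
$$\operatorname{opt}_r(\mathbf y)\le\|\mathbf y-U_kU_k^{\mathsf T}\mathbf y\|_2+\alpha\|\mathbf y\|_2\qquad\text{for all }\mathbf y\in\mathbb R^n. \tag{1}$$
The $k$ sparse eigenfeatures $\hat F\hat F^+U_k$ give the same guarantee for all $\mathbf y$, with $(1+\varepsilon)\alpha$ in place of $\alpha$. The bound of [7] also has the form (1), with a coefficient proportional to $\|X-X_k\|_F/\sigma_k(X)$, where $X_k=U_kU_k^{\mathsf T}X$. At the cost of more columns, Theorem 1 replaces this spectral quantity by the best coefficient that any $r$-column selector can attain on $X$.

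Our second result is an efficient reduction. It runs any selector on synthetic random targets and keeps the columns that were chosen.

**Theorem 2** (Randomized Selection). *Let $X\in\mathbb R^{n\times d}$, $\Sigma\succeq0$ and $\varepsilon\in(0,1]$, and let $T$ be a selector. There is a randomized algorithm that makes $O(H/\varepsilon^2)$ calls to $T$, otherwise runs in polynomial time, and returns $O(H/\varepsilon)$ features $\hat F$ built from $O(\varepsilon^{-2}r^2\log(ed/r))$ columns. With probability at least $0.9$, for a fresh target $\mathbf y\sim N(0,\Sigma)$,*
$$\mathbb E\|\mathbf y-\hat F\hat F^+\mathbf y\|_2^2\le(1+\varepsilon)\,\mathbb E\|\mathbf y-P_{T(\mathbf y)}\mathbf y\|_2^2 .$$

The logarithm cannot be dropped. If the columns of $X$ form a $0.1$-net of the unit sphere of $\mathbb R^k$, with $d\le21^k$, then one column approximates any target. Every fixed set of fewer than $k$ columns is orthogonal to some target.

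One might expect $r\log d$ columns to suffice, since that is the number of bits in a selector's answer. Our main result is that the additional factor $r$ is necessary, even for PCA regression.

**Theorem 3** (Quadratic Lower Bound). *For every $\varepsilon\in(0,1)$ there are $C,\delta>0$ such that the following holds for all large $r$. There are $k<r$ and $X\in\mathbb R^{n\times d}$, with $n,d\le r^C$ and $\sigma_k(X)>\sigma_{k+1}(X)$, such that:*

*(a) inequality (1) holds with $\alpha=2^{-r^\delta}$;*

*(b) every set $S$ of at most $r^{2-\varepsilon}$ columns satisfies $\|P_SU_k\|_F^2\le r^{-\delta}k$.*

For $\mathbf y\sim N(0,U_kU_k^{\mathsf T})$, best-subset selection therefore leaves an exponentially small fraction of the variance unexplained. Any $r^{2-\varepsilon}$ target-agnostic columns explain only a vanishing fraction of it. So the exponent $2$ in Theorems 1 and 2 cannot be lowered, even if the factor $1+\varepsilon$ is relaxed to any polynomial in $r$.

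The gap is caused by collinearity. Without it, the standard greedy analysis gives a nearly linear bound.

**Proposition 4.** *Suppose the columns of $X$ have unit norm, and every set of at most $R+r$ columns has Gram matrix $\succeq\kappa^{-1}I$. Given $\Sigma$, a deterministic polynomial-time algorithm finds $S$ with $|S|\le R$ such that, for $\mathbf y\sim N(0,\Sigma)$,*
$$\mathbb E\|\mathbf y-P_S\mathbf y\|_2^2\le\mathbb E\operatorname{opt}_r(\mathbf y)^2+e^{-R/(4\kappa r\ln 2d)}\operatorname{tr}\Sigma .$$

## 3 Connections with prior work

Sparse versions of PCA regression [7, 9], column-based reconstruction [8] and sparse linear encoders [21] compare a sparse solution with the SVD. Their bounds depend on the spectrum of $X$. They can be vacuous on matrices where excellent sparse solutions exist.

Best-subset selection is NP-hard [23] and hard to approximate [16]. Greedy methods compete with it when the relevant columns are well conditioned [1, 12, 23], and Proposition 4 follows that line. For arbitrary matrices, we know of no earlier bound comparing one fixed subset with subsets chosen separately for each target. Theorem 3 involves no complexity assumption: it shows that a good fixed subset does not exist.

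Counting arguments limit the dimension of a space that has good sparse approximations [19, 22]. We use such an argument too, but it only produces a good subspace, which need not be spanned by few columns of $X$. Recent work studies the value of labels when selecting *rows* [6], and oblivious versus adaptive models of sparse recovery [10]. Those are different questions from ours.

Our upper bounds borrow maximum-volume selection [24], greedy reduced bases [14], random probing [18] and the basic inequality of model selection [5]. The lower bound borrows from probabilistically checkable proofs. Encoding labelings as sparse solutions of linear equations goes back to [2], and signed superpositions of labelings were analyzed recursively in [15]. We also use the ideas of composition [3] and of testing tensor codes by planes [4]. What keeps our parameters nearly optimal is the combination of these ideas with the lossless expanders of Guruswami, Umans and Vadhan [17], in the linear form noted by Cheraghchi [11].

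## 4 Our algorithms

### 4.1 A maximal inequality

**Lemma 5.** *Let $\mathbf z_1,\dots,\mathbf z_N$ be centered Gaussian vectors, not necessarily independent. Suppose each covariance has rank at most $s$ and norm at most $\lambda$. Then $\mathbb E\max_i\|\mathbf z_i\|_2^2\le\lambda(4\ln N+1.4s)$.*

*Proof.* Assume $\lambda>0$. Then $\mathbb E\exp(\|\mathbf z_i\|_2^2/4\lambda)\le2^{s/2}$. Sum over $i$ and apply Jensen's inequality. ∎

There are at most $(ed/r)^r$ sets of at most $r$ columns. For this $N$ and $s\le r+1$, the bound is at most $\lambda H$.

### 4.2 DTA-Select: Deterministic Target-Agnostic Selection

Let $\mathcal K$ be the compact set of $r$-sparse features within distance $\alpha$ of the ellipsoid. Put $H'=\min(k,H)$ and $p=\lfloor2H'\rfloor$. The following procedure proves existence; we do not claim that it is efficient.

> **Algorithm DTA-Select**
> 1. Let $\hat F$ consist of $2p$ vectors of $\mathcal K$ spanning maximum volume. If $\dim\operatorname{span}\mathcal K\le2p$, take a basis from $\mathcal K$ instead.
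> 2. Let $(\lambda,\mathbf u)$ be a top eigenpair of $G=B^{\mathsf T}(I-\hat F\hat F^+)B$, with $\|\mathbf u\|_2=1$.
> 3. If $\lambda\le(1+\varepsilon)^2\alpha^2$, return $\hat F$. Otherwise append a best $r$-sparse approximation of $B\mathbf u$ to $\hat F$ and go to step 2.

*Proof of Theorem 1.* If $\alpha=0$, the range of $B$ is covered by finitely many spans of $r$ columns, so it lies in one of them. Any basis of the range then works. Assume $\alpha>0$.

*The ellipsoid has few long axes.* Write $\sigma_j=\sigma_j(B)$, and let $t$ of these exceed $\alpha$. Let $\mathbf y$ be a standard Gaussian vector in the top $t$ left singular directions of $B$. Then $\mathbf y=B\mathbf u$ with $\mathbb E\|\mathbf u\|_2^2=\sum_{j\le t}\sigma_j^{-2}$. Lemma 5 gives
$$t-H\le\mathbb E\operatorname{opt}_r(\mathbf y)^2\le\alpha^2\sum_{j\le t}\sigma_j^{-2}.$$
Since also $t\le k$,
$$\sum_{j\le t}\left(1-\alpha^2/\sigma_j^2\right)\le H'. \tag{2}$$
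Hence at most $p$ singular values exceed $\sqrt2\alpha$. All of $\mathcal K$ therefore lies within $\beta=(1+\sqrt2)\alpha$ of a subspace of dimension at most $p$.

*Step 1 achieves a constant factor.* Suppose $\mathbf z\in\mathcal K$ has distance $\theta>0$ from the span chosen in step 1, and let $Z=[\hat F,\mathbf z]$. By maximality of the volume, each column of $Z$ has distance at least $\theta$ from the span of the others. So $\operatorname{tr}(Z^{\mathsf T}Z)^{-1}\le(2p+1)/\theta^2$.

The $p+1$ smallest eigenvalues of $Z^{\mathsf T}Z$ sum to at most $(2p+1)\beta^2$. Thus the same trace is at least $(p+1)^2/((2p+1)\beta^2)$, and $\theta\le2\beta$. Every point of the ellipsoid is consequently within $\alpha+2\beta\le6\alpha$ of the span.

*Step 3 is executed few times.* Write $A_+$ for the positive part of a symmetric matrix, and let $\psi=\operatorname{tr}(G-\alpha^2I)_+$. After step 1, the $j$-th eigenvalue of $G$ is at most $\min(\sigma_j^2,36\alpha^2)$. By (2), $\psi\le36\alpha^2H'$.

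Step 3 replaces $G$ by $G'=G-\mathbf w\mathbf w^{\mathsf T}\succeq0$ for some $\mathbf w$, with $\mathbf u^{\mathsf T}G'\mathbf u\le\alpha^2$. Hence $\|\mathbf w\|_2^2\le\lambda$ and $(\mathbf u^{\mathsf T}\mathbf w)^2\ge\gamma:=\lambda-\alpha^2$. We have
$$G'-\alpha^2I\preceq\big[(G-\alpha^2I)_+-\gamma\mathbf u\mathbf u^{\mathsf T}\big]+\big[\gamma\mathbf u\mathbf u^{\mathsf T}-\mathbf w\mathbf w^{\mathsf T}\big].$$
The first bracket is positive semidefinite with trace $\psi-\gamma$. The second has at most one positive eigenvalue $x\le\gamma$; set $x=0$ if it has none. If $x>0$, the characteristic equation reads
$$(\gamma-x)(\|\mathbf w\|_2^2+x)=\gamma(\mathbf u^{\mathsf T}\mathbf w)^2\ge\gamma^2 .$$
The function $\operatorname{tr}(\cdot)_+$ is monotone and subadditive. So in either case $\psi$ drops by at least $\gamma-x\ge\gamma^2/(2\lambda)\ge\varepsilon^2\alpha^2/2$. Step 3 appends at most $72H'/\varepsilon^2$ features to the at most $4H'$ from step 1. ∎

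### 4.3 RTA-Select: Randomized Target-Agnostic Selection

Put $p=\lceil10H/\varepsilon\rceil$ and $m=\lceil25600p/\varepsilon\rceil$. Let $\lambda$ be the $p$-th largest eigenvalue of $\Sigma$, or $0$ if $p>n$.

> **Algorithm RTA-Select**
> 1. Factor $(\Sigma-\lambda I)_+=BB^{\mathsf T}$ with $B\in\mathbb R^{n\times p}$, and set $\Sigma'=\Sigma-BB^{\mathsf T}$.
> 2. For $i\le m$, draw independent $\mathbf g_i\sim N(0,I_p)$ and $\boldsymbol\xi_i\sim N(0,\Sigma')$. Set $\mathbf y_i=B\mathbf g_i+\boldsymbol\xi_i$ and $\hat{\mathbf y}_i=P_{T(\mathbf y_i)}\mathbf y_i$.
> 3. With $G=[\mathbf g_1,\dots,\mathbf g_m]$, return $\hat F=[\hat{\mathbf y}_1,\dots,\hat{\mathbf y}_m]G^+$.

*Proof of Theorem 2.* The output uses at most $mr$ columns. Note that $\|\Sigma'\|_2\le\lambda$ and $\tau:=\operatorname{tr}\Sigma'\ge p\lambda$.

For a generic draw, write $\hat{\mathbf y}=(B+A)\mathbf g+\mathbf f$, where $A=\mathbb E[\hat{\mathbf y}\mathbf g^{\mathsf T}]-B$. Then $\mathbb E[\mathbf f\mathbf g^{\mathsf T}]=0$. Let $\phi=\mathbb E\|\mathbf f\|_2^2$.

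*The error of the selector.* Since $\mathbf y-\hat{\mathbf y}=\boldsymbol\xi-A\mathbf g-\mathbf f$,
$$\mathbb E\|\mathbf y-\hat{\mathbf y}\|_2^2=\tau+\|A\|_F^2+\phi-2\,\mathbb E[\boldsymbol\xi^{\mathsf T}\mathbf f].$$
The vector $\mathbf f$ lies in the span of $(B+A)\mathbf g$ and at most $r$ columns of $X$. Conditionally on $\mathbf g$, these spans form a fixed family of subspaces of dimension at most $r+1$. Lemma 5 and Cauchy–Schwarz give $2\,\mathbb E[\boldsymbol\xi^{\mathsf T}\mathbf f]\le2\sqrt{\lambda H\phi}\le2\lambda H+\phi/2$. As $2\lambda H\le\varepsilon\tau/5$,
$$\mathbb E\|\mathbf y-\hat{\mathbf y}\|_2^2\ge(1-\varepsilon/5)\left(\tau+\|A\|_F^2+\phi/2\right). \tag{3}$$

*The sampling error.* Almost surely $\hat F=B+A+E$, where $E=\big(\sum_i\mathbf f_i\mathbf g_i^{\mathsf T}\big)(GG^{\mathsf T})^{-1}$. The Gaussian bound $\Pr[\sigma_p(G)<\sqrt m-\sqrt p-x]\le e^{-x^2/2}$ [13] shows that $GG^{\mathsf T}\succeq(m/4)I$, except with probability $e^{-m/32}$.

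Let $\chi$ be the indicator of $\|\mathbf g\|_2^2\le4p$. Then $\Pr[\chi=0]\le e^{-p/2}$. By symmetry and Cauchy–Schwarz, $\mathbb E[(1-\chi)\mathbf g\mathbf g^{\mathsf T}]=\pi I$ with $\pi\le\sqrt3e^{-p/4}\le\varepsilon/6400$; here we used $p\ge70/\varepsilon$. It follows that
$$\|\mathbb E[\chi\mathbf f\mathbf g^{\mathsf T}]\|_F^2=\|\mathbb E[(1-\chi)\mathbf f\mathbf g^{\mathsf T}]\|_F^2\le\pi\phi,$$
and therefore
$$\mathbb E\Big\|\sum_i\chi_i\mathbf f_i\mathbf g_i^{\mathsf T}\Big\|_F^2\le4pm\phi+m^2\pi\phi\le\frac{m^2\varepsilon\phi}{3200}.$$
By Markov's inequality, $\|E\|_F^2\le\varepsilon\phi/10$ except with probability at most $0.05+e^{-m/32}+me^{-p/2}<0.1$.

*The error of the features.* On this event, a fresh target satisfies
$$\mathbb E\|\mathbf y-\hat F\hat F^+\mathbf y\|_2^2\le\mathbb E\|\mathbf y-\hat F\mathbf g\|_2^2=\tau+\|A+E\|_F^2\le\tau+\Big(1+\frac\varepsilon4\Big)\|A\|_F^2+\frac\phi2 .$$
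Compare this with (3), using $(1+\varepsilon/4)/(1-\varepsilon/5)\le1+\varepsilon$. ∎

### 4.4 Well-conditioned matrices

*Proof of Proposition 4.* Let $\mathbf z=(I-P_S)\mathbf y$, and let $\mathbf c_i$ be the $i$-th column of $X$. Starting from $S=\emptyset$, repeatedly add the column that maximizes $\mathbb E(\mathbf c_i^{\mathsf T}\mathbf z)^2$. Each addition lowers $\mathbb E\|\mathbf z\|_2^2$ by at least this maximum.

If $T$ is optimal for $\mathbf y$, then
$$\|\mathbf z\|_2^2-\operatorname{opt}_r(\mathbf y)^2\le\|P_{S\cup T}\mathbf z\|_2^2\le\kappa r\max_i(\mathbf c_i^{\mathsf T}\mathbf z)^2 .$$
By Lemma 5, the right side has expectation at most $4\kappa r\ln(2d)\max_i\mathbb E(\mathbf c_i^{\mathsf T}\mathbf z)^2$. Each step thus removes a fraction $1/(4\kappa r\ln2d)$ of the remaining excess error. ∎

## 5 The lower bound

Each column of our matrix will carry a small signal and a very large noise, so only combinations whose noise cancels are useful. We arrange that exponentially many combinations of $r$ columns cancel, and that their signals fill a fine grid. Yet each further *dimension* of signal costs nearly $r$ further columns.

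We first achieve this with exponentially many columns, and then reduce their number. Symbols other than $X,n,d,k,r$ are local to this section, and logarithms are to base two.

### 5.1 Systems

For a real function $\mu$ on a finite set and a map $T$, define $T_*\mu(b)=\sum_{a:Ta=b}\mu(a)$.

A *system* has finitely many *nodes* $v$, each with a *state space* $\Omega_v=\mathbb F_2^{N_v}$. A *constraint* consists of two nodes $u,v$ and $\mathbb F_2$-linear maps $T,T'$ from $\Omega_u,\Omega_v$ to a common space. An *atom* is a pair $(v,a)$ with $a\in\Omega_v$.

A *solution* is a real vector $\mu=(\mu_v)$, indexed by atoms, with $T_*\mu_u=T'_*\mu_v$ for every constraint. A *labeling* chooses one state $a_v$ per node so that $Ta_u=T'a_v$ for every constraint. Its indicator vector is a solution.

A system also has $K$ *ports*, each a node $v_j$ with a linear functional $\ell_j$ on its states. The *output* of $\mu$ is the vector in $\mathbb R^K$ with entries $\sum_{a:\ell_j(a)=1}\mu_{v_j}(a)$. The *size* of a system is its total number of nodes, constraints and ports. Its *width* is $\max_vN_v$.

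A system is **$(K,L,J)$-hard** if:

- every vector in $\{0,1\}^K$ is the output of a labeling;
- for every set $S$ of at most $L$ atoms, the outputs of solutions supported in $S$ form a space of dimension at most $J$.

### 5.2 Linear maps with few collisions

**Lemma 6** ([17, Theorem 3.3]; see [11] for linearity). *Let $Q$ be a power of two, $q$ a power of $Q$, and $h,m$ positive integers. There are $\mathbb F_Q$-linear maps $A_e:\mathbb F_Q^h\to\mathbb F_q^m$, for $e\in\mathbb F_q$, any $h$ of which are jointly injective. For uniform $e$ and every $\Lambda\subseteq\mathbb F_Q^h$ with $|\Lambda|\le Q^m$,*
$$\mathbb E_e\big(|\Lambda|-|A_e\Lambda|\big)\le\eta_0|\Lambda|,\qquad\eta_0=hQm/q .$$

Explicitly, view the input as a polynomial $f$ of degree less than $h$, and fix an irreducible polynomial $E$ of degree $h$ over $\mathbb F_q$. Then $A_ef=\big((f^{Q^i}\bmod E)(e)\big)_{0\le i<m}$. The cited theorem states that $\sum_e|A_e\Lambda|\ge(q-(h-1)(Q-1)m)|\Lambda|$. Joint injectivity follows by interpolation from the entries $f(e)$.

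We will apply these maps along one mode of a tensor.

**Lemma 7.** *Let $A_e$ act componentwise on $(\mathbb F_Q^h)^w$, for any $w$. If $\Lambda\subseteq(\mathbb F_Q^h)^w$ and $|\Lambda|\le2^\ell\le Q^m$, then*
$$\mathbb E_e\big(|\Lambda|-|A_e\Lambda|\big)\le\eta|\Lambda|,\qquad\eta=2\eta_0\ell. \tag{4}$$

*Proof.* We prove the bound $2\eta_0|\Lambda|\log|\Lambda|$ by induction on $w$; the case $w=0$ is trivial. Split $\Lambda$ by first component into classes with $|\Lambda_1|\ge|\Lambda_2|\ge\cdots$. Call a class *hidden* if its first component has the same image as that of an earlier class. The loss $|\Lambda|-|A_e\Lambda|$ is at most the sum of the losses within classes, plus the total size of the hidden classes.

The first class is never hidden. By Lemma 6, the expected number of hidden classes among the first $j$ is therefore at most $2\eta_0(j-1)$. Summation by parts bounds their expected total size by $2\eta_0\sum_{j\ge2}|\Lambda_j|$. Since $|\Lambda_j|\le|\Lambda|/2$ for $j\ge2$,
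$$\sum_j|\Lambda_j|\log|\Lambda_j|+\sum_{j\ge2}|\Lambda_j|\le|\Lambda|\log|\Lambda| .$$
This completes the induction. ∎

Note that at most $2(|\Lambda|-|A_e\Lambda|)$ elements of $\Lambda$ share their image with another element.

**Clusters.** Our next two constructions have a common form. Nodes are subsets of a grid, and each grid point lies on $t$ nodes. A state of a node has a *symbol* at each point of that node. The constraints imply that, at each point, the $t$ nodes push a solution forward to the same function on symbols.

Let $S$ be the support of a solution. An *incidence* is an atom of $S$ together with a point of its node. It is *ambiguous* if another atom of $S$ on the same node has the same symbol at that point. The incidences with a given point and symbol form a *cluster*. A cluster, and each incidence in it, is *dirty* if the cluster contains an ambiguous incidence, and *clean* otherwise. Two facts follow.

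- **(F1)** A clean cluster contains exactly one atom from each of the $t$ nodes, and every solution supported in $S$ is constant on it. Indeed, its symbol has nonzero mass at one of the nodes, and hence at all of them.
- **(F2)** The number of dirty incidences is at most $t$ times the number of ambiguous ones.

### 5.3 A hard system of large width

Fix an integer $t\ge13$. Let $q$ be a power of two, sufficiently large in terms of $t$, and set
$$h=\lfloor q/\log^3q\rfloor,\quad K=h^t,\quad L=q^{2t-2},\quad J=2^tq^{t-1},\quad\ell=\log(2L).$$
The values $K,L,J,\ell$ stay fixed from now on.

**Lemma 8.** *There is a $(K,L,J)$-hard system of size at most $q^{t+1}$ and width at most $q^2$.*

*Proof.* Use Lemma 6 with $Q=2$ and $m=\ell$. Then $A_e:\mathbb F_2^h\to\mathbb F_2^s$ with $s=\ell\log q$, and (4) holds with $\eta=4h\ell^2/q\le1/(8t)$.

The nodes are the axis-parallel lines of the grid $\mathbb F_q^t$. A state of a line in direction $i$ is a binary tensor with dimension $h$ in mode $i$ and $s$ in the other modes. Its symbol at a point $p$ is obtained by applying $A_{p_i}$ in mode $i$. Any two lines through a point are joined by a constraint comparing their symbols there. The bounds on size and width follow.

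Each $x\in(\mathbb F_2^h)^{\otimes t}$ gives a labeling: on the line through $p$ in direction $i$, apply $A_{p_j}$ to $x$ in every mode $j\ne i$. This linear map from $x$ to labelings is injective. So some $K$ coordinates of the states are linearly independent functions of $x$. Take these as the ports. Every vector in $\{0,1\}^K$ is then an output.

Let $\mathcal N$ be a space of solutions whose supports have union $S$, with $|S|\le L$. A generic element of $\mathcal N$ has support exactly $S$. By (4) and (F2), there are at most $2t\eta q|S|\le q|S|/4$ dirty incidences. Join two atoms when they lie in a common clean cluster. By (F1), each element of $\mathcal N$ is constant on each connected component.

Consider a component $\Gamma$ with $c$ clean clusters. Let $Y_j$ be the set of points carrying at least $j$ of them. A line that meets $Y_j$ carries at least $j$ atoms of $\Gamma$. By the Loomis–Whitney inequality [20], the sizes of the $t$ coordinate projections of $Y_j$ have product at least $|Y_j|^{t-1}$. Hence at least $t|Y_j|^{(t-1)/t}$ lines meet $Y_j$, and
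$$|\Gamma|\ge\sum_jt|Y_j|^{(t-1)/t}\ge t\,c^{(t-1)/t}.$$
So $\Gamma$ has $tc\le|\Gamma|^{1+1/(t-1)}$ clean incidences, out of $q|\Gamma|$ in all.

Call $\Gamma$ *small* if $|\Gamma|\le(q/2)^{t-1}$. At least half the incidences of a small component are dirty. Hence small components contain at most $|S|/2$ atoms in total.

There are at most $|S|(2/q)^{t-1}$ other components. The elements of $\mathcal N$ vanishing on all of them form a subspace of at most this codimension, supported on at most $|S|/2$ atoms. Repeating the argument on that subspace, and summing the geometric series, gives $\dim\mathcal N\le2|S|(2/q)^{t-1}\le J$. ∎

### 5.4 Reducing the width

The system of Lemma 8 has exponentially many atoms. We replace each node by a gadget with shorter states.

Let $B_e:\mathbb F_Q^h\to\mathbb F_Q^s$, for $e\in[D]$, be linear maps; the parameters $Q,h,s$ are now free. Write $B_e^{(j)}$ for $B_e$ acting in mode $j$ of a tensor. The *gadget* has a node $(j,e)$ for each $j\in[3]$ and $e\in[D]$. Its states are tensors over $\mathbb F_Q$ with dimension $s$ in mode $j$ and $h$ in the other two modes. For $j\ne j'$ and all $e,e'$, impose
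$$\big(B_{e'}^{(j')}\big)_*\mu_{(j,e)}=\big(B_e^{(j)}\big)_*\mu_{(j',e')}.$$
Each $x\in\mathbb F_Q^{h\times h\times h}$ gives the labeling $(B_e^{(j)}x)_{j,e}$. Denote its indicator by $\mathbf 1_x$.

**Lemma 9.** *Suppose any $b$ of the maps $B_e$ are jointly injective, $D\ge2b$, and the maps satisfy (4) with $\eta\le1/(1200b)$. Then every solution of the gadget with $w\le L$ nonzeros is a linear combination of at most $w$ vectors $\mathbf 1_x$.*

*Proof.* Let $\mu\ne0$ be such a solution. View node $(j,e)$ as the plane $\{p\in[D]^3:p_j=e\}$. The symbol of a state at $p$ is obtained by applying the maps indexed by $p$ in the two remaining modes.

Applying (4) twice shows that at most $4\eta wD^2$ incidences are ambiguous. By (F2), some atom $a$ has at most $12\eta D^2\le D^2/(100b)$ dirty incidences. By symmetry, assume it lies on node $(1,e_1)$. Call a pair $(e,f)$, with *row* $e$ and *column* $f$, clean if the incidence of $a$ at $(e_1,e,f)$ is clean.

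Say that two atoms *agree* if they have the same image under the constraint joining their nodes. Any two atoms of a clean cluster agree. Indeed, the image of the first is shared by no other atom of the support on its node, so it has nonzero mass. The second node must then have an atom of the support with this image, and that atom belongs to the cluster.

For a clean pair $(e,f)$, the cluster of $a$ thus contains an atom $a_e$ on $(2,e)$ and an atom $a'_f$ on $(3,f)$. Each is the unique atom of the support on its node that agrees with $a$. So $a_e$ depends only on $e$, and $a'_f$ only on $f$. Both have coefficient $\mu(a)$, and
$$B_f^{(3)}a_e=B_e^{(2)}a'_f. \tag{5}$$

Call a row or column *typical* if it has at most $D/(10b)$ dirty pairs. At least $0.9D$ rows and $0.9D$ columns are typical. Choose a set $R$ of $b$ typical rows. At least $0.9D$ columns are clean with every row of $R$. Among these, choose a set $C$ of $b$ typical columns. At least $0.9D$ rows are clean with every column of $C$.

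Let a subscript $R$ or $C$ denote stacking. Then $B_R$ and $B_C$ are injective, and (5) gives $B_C^{(3)}a_R=B_R^{(2)}a'_C$. Define $x$ by applying a left inverse of $B_C$ to $a'_C$ in mode 3. Then $B_R^{(2)}x=a_R$.

If a column $f$ is clean with all of $R$, then
$$B_R^{(2)}a'_f=B_f^{(3)}a_R=B_R^{(2)}B_f^{(3)}x,$$
so $a'_f=B_f^{(3)}x$. This applies in particular to every $f\in C$. The same computation, with rows and columns exchanged, gives $a_e=B_e^{(2)}x$ for every row clean with all of $C$.

Thus $\mu$ equals $\mu(a)$ on at least $1.8D$ of the $3D$ atoms of $\mathbf 1_x$. The solution $\mu-\mu(a)\mathbf 1_x$ has strictly fewer nonzeros than $\mu$, and induction finishes the proof. ∎

**Lemma 10.** *Suppose a $(K,L,J)$-hard system has width at most $N=\nu\ell$, where $\nu\ge2^{75}$ and $N\le L^{1/12}$. Then there is a $(K,L,J)$-hard system of width at most $\nu^{0.9}\ell$, whose size is larger by a factor of at most $N^{30}(2L)^{4\nu^{-1/4}}$.*

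*Proof.* Set
$$c=\lceil\ell\nu^{-1/4}+6\log N\rceil\le\ell,\qquad Q=2^c,\qquad m=\lceil\ell/c\rceil,\qquad h=\lceil(2N/c)^{1/3}\rceil .$$
Identify $\Omega=\mathbb F_Q^{h\times h\times h}$ with $\mathbb F_2^{N'}$ by writing each entry as $c$ bits. Then $2N\le N'\le16N$.

*Step 1: elementary constraints.* Pad every state space to $\Omega$, with constraints and ports ignoring the new coordinates. The two images in a constraint span at most $2N$ dimensions, so both maps may be regarded as maps $\Omega\to\Omega$.

Call a map *elementary* if it has the form $x\mapsto x+x_iz$, where $x_i$ is a bit of $x$ and $z\in\Omega$ is fixed. By Gaussian elimination, every linear map $\Omega\to\Omega$ is a product of at most $3N'^2$ elementary maps. Replace each constraint by two chains of new nodes ending at a common node, where each link is a constraint $\mu_v=E_*\mu_u$ with $E$ elementary. Use a chain in the same way to make each port read a single bit.

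The size grows by a factor $O(N^2)$. Labelings extend to the new system. Conversely, deleting the chains and summing out the padding turns a new solution into an old one, with the same output and no more nonzeros.

*Step 2: gadgets.* Take the maps $A_e$ of Lemma 6, with $Q^2$ in place of $q$. Define
$$B_{(e,i)}y=(A_ey,\,y_i),\qquad e\in\mathbb F_{Q^2},\ i\in[h].$$
Here $D=hQ^2$ and $s=2m+1$. Any $b=h^2$ of these maps include $h$ different values of $e$, so they are jointly injective. Both families satisfy (4) with $\eta=2hm\ell/Q\le2N^{-3}\le1/(1200b)$. So Lemma 9 applies.

Replace every node by a copy of the gadget. Consider a constraint $\mu_v=E_*\mu_u$, where $E$ reads a bit of a tensor entry whose first index is $i$. For each $e$, the state $B^{(1)}_{(e,i)}x$ contains that bit. Hence $B^{(1)}_{(e,i)}Ex$ is an $\mathbb F_2$-linear function of $B^{(1)}_{(e,i)}x$. Impose this function as a constraint between the nodes $(1,(e,i))$ of the two gadgets, for every $e\in\mathbb F_{Q^2}$. Likewise, move each port to a gadget node whose state contains its bit. Labelings again extend, with the same outputs.

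*Step 3: hardness.* Take a new solution with at most $L$ nonzeros. By Lemma 9, on the gadget of $v$ it equals $\sum_x\rho_v(x)\mathbf 1_x$, where the functions $\rho_v$ have at most $L$ nonzeros in total.

For a constraint as in Step 2, the function $\rho_v-E_*\rho_u$ has at most $2L$ nonzeros, and every $A_e^{(1)}$ pushes it forward to zero. Suppose its support were nonempty. Since $2\eta<1$, inequality (4) gives an $e$ for which some element of the support shares its image with no other. That push-forward would be nonzero, a contradiction. So $\rho$ solves the system of Step 1, and it has the same output.

It follows that the output space of any $L$ new atoms is covered by the output spaces of sets of at most $L$ old atoms. A real vector space covered by finitely many subspaces lies in one of them. Its dimension is therefore at most $J$.

*Step 4: parameters.* We have $sc\le2\ell+3c\le5\ell$ and $h^2\le4(2\nu^{5/4})^{2/3}$. The new width is $h^2sc\le32\nu^{5/6}\ell\le\nu^{0.9}\ell$. The size grows by a factor $O(N^2D^2)=O(N^4Q^4)$, where $Q\le2N^6(2L)^{\nu^{-1/4}}$. The spare factor $N^2\ge2^{150}$ absorbs the constant. ∎

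**Corollary 11.** *There is a $(K,L,J)$-hard system of size at most $q^{t+603}$ and width at most $\nu_*\ell$, where $\nu_*=\max\{2^{75},(16t)^4\}$.*

*Proof.* Start from Lemma 8 with $\nu_1=q^2/\ell$; note that $q^2\le L^{1/12}$. Apply Lemma 10 with $\nu_{i+1}=\nu_i^{0.9}$ for as long as $\nu_i\ge\nu_*$. There are $O(\log\log q)$ rounds, so
$$\prod_i(\nu_i\ell)^{30}\le\nu_1^{300}\,\ell^{O(\log\log q)}\le q^{601}.$$
Consecutive values of $\nu_i$ differ by a factor of at least $16$. Hence $\sum_i\nu_i^{-1/4}\le2\nu_*^{-1/4}\le1/(8t)$, and the remaining factors multiply to at most $(2L)^{1/(2t)}\le q$. ∎

### 5.5 From systems to data matrices

*Proof of Theorem 3.* Choose $t\ge13$ with $(2t-2)/(t+603)>2-\varepsilon$. Let $q$ be the power of two with $q^{t+603}\le r<(2q)^{t+603}$. Then $L\ge r^{2-\varepsilon}$ for large $r$.

The system of Corollary 11 has at most $r$ nodes and $r^{O_t(1)}$ atoms. Its solutions form the kernel of a real matrix $\Psi$ with $r^{O_t(1)}$ rows.

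*The signal.* Put $\beta=\lceil q^{1/4}\rceil$ and $k=\lfloor K/\beta\rfloor<r$. Group $k\beta$ of the outputs into $k$ blocks $o_{j,0},\dots,o_{j,\beta-1}$, and define the linear map
$$(\Phi\mu)_j=-o_{j,0}+\sum_{i=1}^{\beta-1}2^{-i}o_{j,i}.$$
Under $\Phi$, the labelings produce every vector with entries in $2^{1-\beta}\mathbb Z\cap[-1,1)$.

*The matrix.* Let $W=8Lq^2$, and let $\mathbf 1\in\mathbb R^W$ be the all-ones vector. For $M,\gamma>0$ to be chosen, set
$$X=\begin{bmatrix}\Phi&\frac{2\gamma}{\sqrt W}\,I_k\otimes\mathbf 1^{\mathsf T}\\[2pt] M\Psi&0\\[2pt] 0&\gamma\,I_k\otimes\big(I_W-\tfrac1W\mathbf 1\mathbf 1^{\mathsf T}\big)\end{bmatrix}.$$
Its dimensions are $r^{O_t(1)}$. Let $\mathcal U$ be the span of the first $k$ coordinates.

The second block of columns serves only to make $\mathcal U$ principal. As $\gamma\to\infty$, the matrix $\gamma^{-2}XX^{\mathsf T}$ tends to the direct sum of $4I_k$ and an orthogonal projector. So $\sigma_k(X)>\sigma_{k+1}(X)$ for large $\gamma$, and $U_kU_k^{\mathsf T}$ tends to the projector $\Pi$ onto $\mathcal U$. The projectors $P_S$ do not depend on $\gamma$. It therefore suffices to prove both claims for $\mathcal U$, with room to spare.

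*(a)* Every unit vector $\mathbf y\in\mathcal U$ is within $\sqrt k\,2^{1-\beta}$ of $\Phi\mu$ for the indicator $\mu$ of some labeling. This $\mu$ has at most $r$ nonzeros and $\Psi\mu=0$. Hence $\operatorname{opt}_r(\mathbf y)\le\sqrt k\,2^{1-\beta}=o(2^{-q^{1/5}})$.

*(b)* Let $|S|\le L$, and let $S_0$ be the set of atoms in $S$. The image under $\Phi$ of the solutions supported in $S_0$ is a subspace $\mathcal U_S\subseteq\mathcal U$ of dimension at most $J$. Let $\mathbf y\in\mathcal U$ be a unit vector orthogonal to $\mathcal U_S$.

On vectors supported in $S_0$, the functional $\mu\mapsto\mathbf y^{\mathsf T}\Phi\mu$ vanishes on the kernel of $\Psi$. So $|\mathbf y^{\mathsf T}\Phi\mu|\le\|\Phi\|_2\|\Psi_{S_0}^+\|_2\|\Psi\mu\|_2$, where $\Psi_{S_0}$ consists of the columns of $\Psi$ in $S_0$. There are finitely many sets $S_0$, so we can fix $M$ such that always
$$|\mathbf y^{\mathsf T}\Phi\mu|\le\|M\Psi\mu\|_2/q .$$

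Next, let $\mathbf z$ be weights on at most $L$ columns of the second block. They contribute squared norm at most $4\gamma^2L\|\mathbf z\|_2^2/W$ to the first block of rows. They contribute at least $\gamma^2(1-L/W)\|\mathbf z\|_2^2\ge\gamma^2\|\mathbf z\|_2^2/2$ to the third. The ratio of these two norms is at most $1/q$.

Consequently every vector $\mathbf v=(\mathbf v_1,\mathbf v_2,\mathbf v_3)$ in the span of $S$ satisfies
$$|\mathbf y^{\mathsf T}\mathbf v|\le(\|\mathbf v_2\|_2+\|\mathbf v_3\|_2)/q\le\sqrt2\,\|\mathbf v\|_2/q .$$
Thus $\|P_S\mathbf y\|_2^2\le2/q^2$. Since $J/k=O_t(q^{-3/4}\log^{3t}q)$,
$$\operatorname{tr}(P_S\Pi)\le J+2k/q^2=o(kq^{-1/2}).$$
Taking $\delta=1/(6(t+603))$ and $\gamma$ large proves both claims. ∎

## 6 Discussion

For ellipsoidal and Gaussian targets, seeing the target can reduce the number of features from about $r^2$ to $r$. Up to a logarithmic factor, it can never do more. Theorem 1 also shows that $O(rk)$ columns suffice for top-$k$ PCA regression at constant $\varepsilon$. This is the cost of giving each eigenfeature its own $r$ columns. Theorem 3 shows that, on some matrices, sharing columns between eigenfeatures saves almost nothing.

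Several questions remain. Our bounds differ by a factor $r^\varepsilon$, and we do not know whether the exact order is $r^2\log(ed/r)$. The matrices of Theorem 3 are extremely ill-conditioned. Proposition 4 shows that some ill-conditioning is necessary, but we have not determined the exact dependence on $\kappa$. Finally, all our guarantees concern in-sample error. We have not optimized the constants or tested the algorithms on data.
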